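# Steepest Relaxations for Multi-Label Roof Duality: Maximum Persistency by Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every submodular relaxation of a multi-label energy confines an optimal labeling to a range of labels at each variable. We ask how small these ranges can become when relaxations of any degree may be applied any number of times. We prove that, for every energy, the process ends in the same reduced problem whatever relaxations are chosen. We then compute this problem in polynomial time, together with a lower bound at least as large as the generalized roof dual, for a class of energies of arbitrary order. The class includes Potts, truncated linear and robust higher-order Potts models, for which graph cuts suffice. Moreover, we show that the known first-order construction is not optimal among all relaxations: it can exclude no label on instances that a single graph cut of our relaxation solves completely.

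**Key words:** multi-label, higher-order, roof duality, persistency, graph cuts

## 1 Introduction

Roof duality [1,2] replaces a hard energy by a submodular function of twice as many variables. The minimum of this relaxation is a lower bound, and its minimizers reveal part of an optimal labeling. An energy has many relaxations, so one has to decide

(LB) which relaxation gives the largest lower bound,
(PE) which relaxation excludes the most labels,
(IT) which relaxations to use when the reduced problem is relaxed again.

For first-order binary energies, Kolmogorov [3] proved that the classical relaxation dominates all others pointwise. For higher-order binary energies, Kahl and Strandmark [4] address (**LB**) and (**IT**) within classes of relaxations of fixed degree, by alternating between a linear program and the fixing of variables. Windheuser, Ishikawa and Cremers [5] extended relaxations and persistency to linearly ordered labels. For first-order energies they solved (**LB**) among relaxations of degree two, recovering the MQPBO method of Kohli et al. [6]. Their persistency theorem holds for relaxations of every degree, which raises the question of how much more it can deliver.

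In this paper, we answer (**PE**) and (**IT**) with no restriction on the degree. We first show that every energy has an essentially unique *kernel*, the problem that remains when no relaxation can exclude another label. The key contribution is a polynomial-time algorithm for the kernel of every *interval-associative* energy. These energies have arbitrary unary terms and include many of the standard first-order and higher-order priors. A pointwise largest relaxation need not exist for them. We show that there is instead a *steepest* one, which descends from the current ranges to all smaller ranges at least as much as any competitor does, and we give it by a closed formula.

Moreover, the algorithm ends with a lower bound that no relaxation, and no sequence of relaxations, can exceed (**LB**). For the denoising functional of [5] on a constant image, we determine the generalized roof dual exactly. It stays tight up to twice the regularization weight at which the degree-two construction breaks down. The optimality established in [5] for degree two therefore does not extend to the unrestricted problem posed there.

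Our optimality statements concern roof duality for a given ordering of the labels. Other persistency methods use auxiliary problems [7] or the local polytope [8,9]. The latter maximize persistency over a different family of label substitutions by solving linear programs, and they can succeed where every roof duality relaxation fails.

Section 2 introduces the notation. Section 3 defines the kernel and states its uniqueness, and Section 4 relates it to steepest relaxations. Section 5 contains the main theorem. Section 6 turns it into an algorithm, and Section 7 treats the denoising example. The proofs are collected in the appendix.

## 2 Notation

Let $\mathcal L=\{0,\dots,\ell-1\}$, $V=\{1,\dots,n\}$ and $f:\mathcal L^n\to\mathbb R$. A *range* is a nonempty set $[a,b]$ of consecutive labels. A *box* is a product $B=B_1\times\dots\times B_n$ of ranges. The map $\pi_B$ moves each component of a labeling to the nearest label of $B_i$; it is the overwrite operator of [5]. We write $t^+=\max(t,0)$, and $\mathbf 1[\cdot]$ for the indicator of a statement.

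On pairs of labelings we use the component-wise operations

$$
\begin{aligned}
(\mathbf x,\mathbf z)\sqcup(\mathbf x',\mathbf z')&=(\min(\mathbf x,\mathbf x'),\max(\mathbf z,\mathbf z')),\\
(\mathbf x,\mathbf z)\sqcap(\mathbf x',\mathbf z')&=(\max(\mathbf x,\mathbf x'),\min(\mathbf z,\mathbf z')).
\end{aligned}
$$

A pair with $\mathbf x\le\mathbf z$ is identified with the box $\prod_i[x_i,z_i]$, and a labeling $\mathbf w$ with the pair $(\mathbf w,\mathbf w)$. For two boxes, $\sqcup$ gives the smallest box containing both, and $\sqcap$ gives their intersection whenever it is nonempty.

A *relaxation* of $f$ on a box $B$ is a function $h:B\times B\to\mathbb R$ such that

$$h(\mathbf w,\mathbf w)=f(\mathbf w)\quad\text{for all }\mathbf w\in B,\tag{1}$$

$$h(u\sqcup v)+h(u\sqcap v)\le h(u)+h(v)\quad\text{for all }u,v\in B\times B,\tag{2}$$

$$h(\mathbf x,\mathbf z)=h(\mathbf z,\mathbf x)\quad\text{for all }\mathbf x,\mathbf z\in B.\tag{3}$$

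For $B=\mathcal L^n$ these are exactly the conditions imposed in [5] on $g(\mathbf x,\mathbf y)=h(\mathbf x,\overline{\mathbf y})$, where $\overline y=\ell-1-y$. The *generalized roof dual* is

$$\mathrm{RD}(f)=\sup\{\min h\mid h\text{ is a relaxation of }f\text{ on }\mathcal L^n\}.\tag{4}$$

## 3 The Kernel of an Energy

We start from the persistency property, stated for an arbitrary box.

**Lemma 1 ([5], Lemma 2 and Theorem 1).** *A relaxation $h$ on $B$ attains its minimum at a box. Every minimizing box $M$ satisfies $f(\pi_M(\mathbf w))\le f(\mathbf w)$ for all $\mathbf w\in B$.*

We may thus replace $B$ by $M$ and choose a new relaxation on $M$.

**Definition 1.** *The box $\mathcal L^n$ is* reachable*, and so is every minimizing box of a relaxation on a reachable box. A box $K$ is* irreducible *if it is the only minimizing box of every relaxation on $K$. A* kernel *of $f$ is a reachable irreducible box.*

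Kernels exist because boxes can shrink only finitely often. Every reachable box contains an optimal labeling. Hence the *iterated roof dual*

$$\mathrm{IRD}(f)=\sup\{\min h\mid h\text{ is a relaxation of }f\text{ on a reachable box}\}$$

satisfies $\mathrm{RD}(f)\le \mathrm{IRD}(f)\le\min f$.

Different choices may preserve different optimal labelings, so two kernels can be disjoint. We show that they nevertheless describe the same problem.

**Definition 2.** *A box $K'$ is a* copy *of $K$ if the two differ only at variables where both have a single label, and $f(\pi_{K'}(\mathbf w))=f(\mathbf w)$ for all $\mathbf w\in K$.*

**Theorem 1 (Uniqueness).** *Let $K$ be a kernel of an arbitrary energy $f$. Every reachable box contains a copy of $K$. In particular, any two kernels are copies of each other.*

Theorem 1 says that a kernel is optimal at all variables at once. If $B$ is reachable, then each variable is either fixed in $K$ or satisfies $K_i\subseteq B_i$. For first-order binary energies, the reduced problem can be read from the residual network [2]. In general no single network describes all relaxations, and the difficulty is to recognize that a box is irreducible.

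## 4 Steepest Relaxations

A relaxation excludes labels from $B$ when some smaller box $C$ has $h(C)\le h(B)$. This suggests comparing relaxations by their differences.

**Definition 3.** *A relaxation $h^*$ on $B$ is* steepest *if every relaxation $h$ on $B$ and every box $C\subseteq B$ satisfy*

$$h(B)-h(C)\le h^*(B)-h^*(C).\tag{5}$$

**Lemma 2.** *Let $h^*$ be a steepest relaxation on a reachable box $K$. If $K$ is the only minimizing box of $h^*$, then $K$ is a kernel and $h^*(K)=\mathrm{IRD}(f)$.*

To establish (5) we need a bound that holds for relaxations of any degree. The next lemma provides one. Its right-hand side is the energy difference familiar from dead-end elimination [10].

**Lemma 3.** *Let $h$ be a relaxation on $B$, and let the box $C'\subseteq B$ arise from a box $C$ by adding to $C_i$ one label $q$, adjacent to $p\in C_i$. Let $\mathbf w\in C$ have $w_i=p$, and let $\mathbf w'$ be $\mathbf w$ with $w_i$ changed to $q$. Then*

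$$h(C')-h(C)\le\tfrac12\big(f(\mathbf w')-f(\mathbf w)\big).\tag{6}$$

A relaxation is therefore steepest if every box can be grown to $B$, one label at a time, so that each step attains equality in (6) for some $\mathbf w$.

## 5 Interval-Associative Case

For a range $W$, let $S_W(\mathbf x)=\{i\in V\mid x_i\notin W\}$.

**Definition 4.** *An energy is* interval-associative *if it is given as*

$$f(\mathbf x)=\sum_W F_W(S_W(\mathbf x)),\tag{7}$$

*where $W$ runs over the ranges and each $F_W:2^V\to\mathbb R$ is a submodular set function.*

When only one-label ranges occur, (7) is the submodular cost allocation objective of Chekuri and Ene [11]. A label-wise decomposition also underlies the method of Osokin and Vetrov [12]. The class is closed under addition and contains the following terms.

- **Unary terms.** These correspond to modular functions $F_{\{a\}}$.
- **Potts and truncated linear priors.** The term $\delta_W(x_i,x_j)=|\mathbf 1[x_i\in W]-\mathbf 1[x_j\in W]|$ is a cut function of $S_W$. For an integer $T\ge1$ and $W_a=\{a,\dots,a+T-1\}\cap\mathcal L$,
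$$\min(|x_i-x_j|,T)=\tfrac12\sum_{a=1-T}^{\ell-1}\delta_{W_a}(x_i,x_j).\tag{8}$$
- **Other metrics.** Nonnegative combinations of the $\delta_W$ give every nondecreasing concave function of $|x_i-x_j|$ vanishing at zero. They also give every metric that is Kalmanson for the label ordering [13].
- **Higher-order terms.** For a clique $Q$, any concave function of $|S_W\cap Q|$ is allowed. This covers robust $P^n$ Potts terms [14], written as sums over labels. It also covers $\min(\max_Q x_i-\min_Q x_i,T)=T-\sum_a\mathbf 1[S_{W_a}\cap Q=\emptyset]$.
- **Label costs [15].** These are nonnegative multiples of $\mathbf 1[S_{\{a\}}\ne V]$.

As the class contains the Potts model, minimizing (7) is NP-hard.

Fix a box $B$. For each range $W=[a,b]$, let $A_W$ be the set of variables that can still leave $W$, and record their marginal costs with respect to this set:

$$A_W=\{i\mid B_i\not\subseteq W\},\qquad c_W(i)=F_W(A_W)-F_W(A_W\setminus\{i\})\quad(i\in A_W).$$

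We extend $c_W$ additively to subsets of $A_W$. For $\mathbf x,\mathbf z\in B$, the sets $X=\{i\mid x_i<a\}$ and $Z=\{i\mid z_i>b\}$ lie in $A_W$. Define

$$H_W(\mathbf x,\mathbf z)=F_W(X\cup Z)+c_W(X\cap Z),\tag{9}$$

$$h^B(\mathbf x,\mathbf z)=\tfrac12\sum_W\big(H_W(\mathbf x,\mathbf z)+H_W(\mathbf z,\mathbf x)\big).\tag{10}$$

**Theorem 2 (Steepest relaxation).** *For every interval-associative energy, of any order, and every box $B$, the function $h^B$ is a steepest relaxation on $B$.*

The proof grows a box by always extending a shortest range that is not yet complete. Suppose a range is about to protrude from $W$ on both sides. It is then longer than $W$, so every variable whose range still lies inside $W$ is complete and will never leave $W$. This makes $c_W(i)$ the exact cost of the step, simultaneously for all $W$.

*Example.* Let $\ell=3$ and

$$f(x_1,x_2)=5\cdot\mathbf 1[x_1=1]-3\cdot\mathbf 1[x_2=1]-4\cdot\mathbf 1[x_1=x_2=1].$$

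This has the form (7) with $W=\{1\}$, and $\min f=-3$. Grow the labeling $(0,0)$ to $[0,2]\times[0,1]$, applying (6) to the changes $(0,0)\to(0,1)$, $(0,1)\to(1,1)$ and $(1,0)\to(2,0)$. Every relaxation on $\mathcal L^2$ is then at most $-7/2$ on this box, and by symmetry on $[0,2]\times[1,2]$. Hence $\mathrm{RD}(f)\le-7/2$, and (2) gives

$$h(\mathcal L^2)+h(M)\le-7\qquad\text{for }M=[0,2]\times\{1\}.$$

The construction of [5] has value $-3$ at $M$, while $h^{\mathcal L^2}(\mathcal L^2)=-2$. So no relaxation dominates both pointwise. The only minimizing box of $h^{\mathcal L^2}$ is $M$, and $h^M$ has minimum $-3$. Two rounds thus give a tight bound, which no single relaxation on $\mathcal L^2$ does.

## 6 Implementation

The algorithm starts with $B=\mathcal L^n$. As long as $h^B$ has a minimizing box $M\ne B$, it replaces $B$ by $M$. It then returns $B$ and $h^B(B)$.

We call $F_W$ *graph-representable* if it is given by an $s$-$t$ network whose nodes include $V$, such that $F_W(S)$ is, up to a constant, the least capacity of a cut whose source side meets $V$ in $S$. All terms listed in Section 5 have such networks of polynomial size.

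**Theorem 3.** *For an interval-associative energy, the algorithm returns a kernel and the value $\mathrm{IRD}(f)$ after at most $n(\ell-1)+1$ rounds. It runs in polynomial time when the $F_W$ are given by value oracles. When they are graph-representable, each round needs one maximum flow computation and at most $2n$ graph searches.*

In particular, the returned bound is at least the generalized roof dual (4), and each returned range is at most as large as the one obtained from any sequence of relaxations.

For Potts or truncated linear priors on a graph with $m$ edges, the network has $O(n\ell)$ nodes and $O((n+m)\ell)$ arcs. This is the same order as for the degree-two construction.

## 7 Image Denoising Example

Consider the functional used in [5],

$$f(\mathbf x)=\sum_i(x_i-\mathcal I_i)^2+\lambda\sum_{ij\in\mathcal N}\min(|x_i-x_j|,T).\tag{11}$$

Both constructions relax a unary term $D$ to $\frac12(D(x_i)+D(z_i))$. The degree-two relaxation $h^0$ of [5,6] splits the prior into $\lambda|x_i-x_j|$ and $-\lambda(|x_i-x_j|-T)^+$. Its edge terms are

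$$\tfrac\lambda2\Big(|x_i-x_j|+|z_i-z_j|-(|x_i-z_j|-T)^+-(|z_i-x_j|-T)^+\Big).\tag{12}$$

The steepest relaxation couples all four endpoints.

**Lemma 4.** *If $B_i$ and $B_j$ have more than $T$ labels, the edge $ij$ contributes*

$$\tfrac\lambda2\Big(\min\big(T,\max(z_i,z_j)-\min(x_i,x_j)\big)+\min\big(T,\max(x_i,x_j)-\min(z_i,z_j)\big)\Big)\tag{13}$$

*to the value of $h^B$ at a box $(\mathbf x,\mathbf z)$.*

For two equal ranges of width $d=z_i-x_i$, the term (12) is $-\lambda(d-T)^+$, and (13) is half of that. On a constant image this factor decides the outcome.

**Theorem 4.** *Let $\mathcal N$ be 4-regular, for instance a grid with periodic boundary, and let $\mathcal I_i=I$ for all $i$. Let $\lambda\ge1$ and $1\le T<\ell$ be integers with $I\pm2\lambda\in\mathcal L$.*

*(a) The minimum of $h^0$ is $-2\lambda(2\lambda-T)^+n$. For $2\lambda\le T$ it is attained at $\{I\}^n$. For $2\lambda\ge T$ it is attained at $[I-2\lambda,I+2\lambda]^n$, which is the only minimizing box if $2\lambda>T$.*

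*(b) We have $\mathrm{RD}(f)=\mathrm{IRD}(f)=\min h^{\mathcal L^n}=-\lambda(\lambda-T)^+n$. The kernel is $\{I\}^n$ if $\lambda\le T$, and $[I-\lambda,I+\lambda]^n$ otherwise. In both cases it minimizes $h^{\mathcal L^n}$.*

Take $\mathcal L=[0,4\lambda]$, $I=2\lambda$ and $\lambda<T<2\lambda$. Then $h^0$ excludes no label, while one graph cut for (13) solves the problem. For $\lambda>T$, on the other hand, no sequence of relaxations fixes a single pixel.

Figure 3 of [5] reports an abrupt change in the average range size, from 17.60 and 17.03 at $T=6$ and $T=8$ to 1.09 at $T=10$. For $\lambda=4$, the largest minimizing boxes of $h^0$ have 17, 17 and 1 labels per pixel. The agreement is only suggestive, since that image is not constant and we chose $\lambda$ to fit. For constant images, Theorem 4 shows that such a jump can be postponed by a factor of two in $\lambda$ and no further.

## 8 Conclusion

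We showed that multi-label roof duality, applied until no label can be excluded, reduces every energy to an essentially unique kernel. For interval-associative energies of any order, a closed-form steepest relaxation finds this kernel and the best attainable lower bound in polynomial time, using graph cuts for the standard priors. Our construction does not cover all energies, and we leave open the complexity of the kernel for truncated quadratic priors.

## A Proof of Uniqueness

For labelings $\mathbf v,\mathbf w$, the pair $\mathbf v\sqcap\mathbf w$ is $\mathbf v\sqcup\mathbf w$ with its two entries exchanged. So (1)–(3) give

$$2h(\mathbf v\sqcup\mathbf w)\le f(\mathbf v)+f(\mathbf w).\tag{14}$$

*Proof (Lemma 1).* We recall the argument for completeness. By (2), the minimizers of $h$ are closed under $\sqcup$. If $(\mathbf x,\mathbf z)$ is a minimizer, then so is the box $(\mathbf x,\mathbf z)\sqcup(\mathbf z,\mathbf x)$.

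For a minimizing box $M$, (2) gives $h(u\sqcap M)\le h(u)$ for all $u$. Apply this to $u=(\mathbf w,\mathbf w)$, exchange the two entries of the result, and apply it again. The final pair is $(\pi_M(\mathbf w),\pi_M(\mathbf w))$. □

*Proof (Theorem 1).* For nested boxes $M\subseteq B$ we have $\pi_M\circ\pi_B=\pi_M$. By Lemma 1 and Definition 1, a kernel $K$ therefore has two properties:

(i) $f(\pi_K(\mathbf w))\le f(\mathbf w)$ for all $\mathbf w\in\mathcal L^n$;

(ii) $h(C)>h(K)$ for every relaxation $h$ on $K$ and every box $C\subsetneq K$.

Being a copy is an equivalence relation, and both properties pass to a copy $K'$. Indeed, $f\circ\pi_{K'}=f\circ\pi_K$, and the bijection $\pi_{K'}:K\to K'$ identifies the relaxations on the two boxes.

We use induction on the number of steps needed to reach a box. It suffices to prove the following: if $K\subseteq B$ satisfies (i) and (ii), and $M$ is a minimizing box of a relaxation $h$ on $B$, then $M$ contains a copy of $K$.

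Let $C=\pi_K(M)$. If $K_i$ meets $M_i$, then $C_i=K_i\cap M_i$. Otherwise $C_i$ consists of the label of $K_i$ nearest to $M_i$. Choose $\mathbf k\in C$, and put $\mathbf m=\pi_M(\mathbf k)$ and $D=\mathbf k\sqcup\mathbf m$. Checking the two kinds of components gives

$$\pi_K(\mathbf m)=\mathbf k,\qquad D\sqcap M=\mathbf m,\qquad D\sqcup M=C\sqcup M,\qquad (C\sqcup M)\sqcap K=C.$$

By (i) we have $f(\mathbf k)\le f(\mathbf m)$, so $h(D)\le f(\mathbf m)$ by (14). Now (2) and the minimality of $h(M)$ yield

$$h(C\sqcup M)\le h(M)+h(D)-f(\mathbf m)\le h(M)\le h(K\sqcup M).$$

Applying (2) to $C\sqcup M$ and $K$, we obtain

$$h(C)\le h(K)+h(C\sqcup M)-h(K\sqcup M)\le h(K).$$

The restriction of $h$ to $K\times K$ is a relaxation on $K$, so (ii) forces $C=K$. Hence $K_i\subseteq M_i$ whenever $|K_i|>1$.

The box $K'=\pi_M(K)\subseteq M$ thus differs from $K$ only at fixed variables. For $\mathbf w\in K$ we have $\pi_{K'}(\mathbf w)=\pi_M(\mathbf w)$ and $\pi_K(\pi_M(\mathbf w))=\mathbf w$. Property (i) and Lemma 1 give

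$$f(\mathbf w)\le f(\pi_M(\mathbf w))\le f(\mathbf w).$$

So $K'$ is a copy of $K$, which completes the induction.

Finally, each of two kernels contains a copy of the other. They therefore have the same cardinality, and each is a copy of the other. □

## B Proofs for Steepest Relaxations

*Proof (Lemma 2).* For a relaxation $h$ on $K$ and a box $C\subsetneq K$, (5) gives

$$h(K)-h(C)\le h^*(K)-h^*(C)<0.$$

Thus $K$ is irreducible. Taking a single labeling for $C$ in (5) also shows that $h(K)\le h^*(K)$.

Now let $h$ be a relaxation on any reachable box. By Theorem 1 this box contains a copy $K'$ of $K$. The restriction of $h$ to $K'\times K'$ corresponds to a relaxation on $K$, so $\min h\le h(K')\le h^*(K)$. Since $h^*(K)=\min h^*$, the value $\mathrm{IRD}(f)$ is attained by $h^*$. □

*Proof (Lemma 3).* The box $D=\mathbf w\sqcup\mathbf w'$ satisfies $D\sqcap C=\mathbf w$ and $D\sqcup C=C'$. By (2), $h(C')-h(C)\le h(D)-f(\mathbf w)$. Now use (14). □

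*Proof (Theorem 2).* We first show that $h^B$ is a relaxation. Symmetry is built into (10). If $\mathbf x=\mathbf z$, then $X\cap Z=\emptyset$ and $X\cup Z=S_W(\mathbf x)$, which gives (1).

For (2) we use the standard splitting of a submodular function into a monotone and a modular part [16]. On subsets of $A_W$, the function $G_W=F_W-c_W$ is submodular. It is nondecreasing there, because $F_W(S\cup\{i\})-F_W(S)\ge c_W(i)$ for $i\in A_W$ and $S\subseteq A_W\setminus\{i\}$. We can rewrite (9) as

$$H_W(\mathbf x,\mathbf z)=G_W(X\cup Z)+c_W(X)+c_W(Z).\tag{15}$$

Let the pairs $u_1,u_2$ have the sets $X_1,Z_1$ and $X_2,Z_2$, and put $U_k=X_k\cup Z_k$. Then $u_1\sqcup u_2$ has the sets $X_1\cup X_2$ and $Z_1\cup Z_2$, while $u_1\sqcap u_2$ has $X_1\cap X_2$ and $Z_1\cap Z_2$. The modular terms of (15) satisfy (2) with equality. For the remaining term, monotonicity and submodularity give

$$
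\begin{aligned}
G_W(U_1\cup U_2)+G_W\big((X_1\cap X_2)\cup(Z_1\cap Z_2)\big)&\le G_W(U_1\cup U_2)+G_W(U_1\cap U_2)\\
&\le G_W(U_1)+G_W(U_2).
\end{aligned}
$$

So $H_W$ satisfies (2). Exchanging the entries of a pair interchanges $\sqcup$ and $\sqcap$. Hence $H_W(\mathbf z,\mathbf x)$ satisfies (2) as well, and so does $h^B$.

We now prove steepness. Let $C=(\mathbf x,\mathbf z)$ be a box with $C\subsetneq B$. Among the variables with $C_i\ne B_i$, choose $i$ with $|C_i|$ smallest. Reversing the order of the labels preserves the form of (7) and (10), so we may assume $p:=z_i<\max B_i$. Let $C'$ arise by raising $z_i$ to $p+1$. Define $\mathbf w\in C$ by $w_i=p$ and, for $j\ne i$,

$$w_j=\begin{cases}p+1&\text{if }p+1\in C_j,\\ x_j&\text{otherwise.}\end{cases}$$

Let $\mathbf w'$ be $\mathbf w$ with $w_i$ raised to $p+1$. We claim that, for every $W=[a,b]$, passing from $C$ to $C'$ changes $H_W(\mathbf x,\mathbf z)+H_W(\mathbf z,\mathbf x)$ by exactly

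$$F_W(S_W(\mathbf w'))-F_W(S_W(\mathbf w)).\tag{16}$$

The term $H_W(\mathbf x,\mathbf z)$ can change only if $b=p$, and $H_W(\mathbf z,\mathbf x)$ only if $a=p+1$. These cases exclude each other. If neither holds, (16) is zero as well.

*Case $a=p+1$.* Since $\mathbf x\le\mathbf z$, the sets $\{j\mid z_j<a\}$ and $\{j\mid x_j>b\}$ are disjoint. Thus $H_W(\mathbf z,\mathbf x)=F_W(R)$ with $R=\{j\mid C_j\cap W=\emptyset\}$. We check that $R=S_W(\mathbf w)$:

- If $z_j\le p$, which includes $j=i$, then $j$ belongs to both sets.
- If $p+1\in C_j$, then $j$ belongs to neither.
- If $x_j>p+1$, then $w_j=x_j$, and membership in either set means $x_j>b$.

Passing to $C'$ and $\mathbf w'$ removes $i$ from both sets, which proves the claim in this case.

*Case $b=p$.* Let $R=\{j\ne i\mid C_j\not\subseteq W\}=(X\cup Z)\setminus\{i\}$. Again $R=S_W(\mathbf w)$. Indeed, $w_i\in W$, and for $j\ne i$:

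- If $z_j>p$, then $w_j>p$, and $j$ belongs to both sets.
- If $z_j\le p$, then $w_j=x_j$, and membership in either set means $x_j<a$.

So (16) equals $F_W(R\cup\{i\})-F_W(R)$.

If $x_i\ge a$, the step changes $X\cup Z$ from $R$ to $R\cup\{i\}$ and leaves $X\cap Z$ unchanged, as required.

If $x_i<a$, the step leaves $X\cup Z$ unchanged and adds $i$ to $X\cap Z$. The change is then $c_W(i)$, and we must show that $R=A_W\setminus\{i\}$. The inclusion $R\subseteq A_W\setminus\{i\}$ follows from $C\subseteq B$. Suppose some $j\in A_W\setminus\{i\}$ had $C_j\subseteq W$. Then $C_j\ne B_j$, and $|C_j|\le|W|<|C_i|$ because $C_i\supsetneq W$. This contradicts the choice of $i$, and the claim is proved.

Summing over $W$ and using Lemma 3, we get for every relaxation $h$ on $B$

$$h^B(C')-h^B(C)=\tfrac12\big(f(\mathbf w')-f(\mathbf w)\big)\ge h(C')-h(C).$$

Repeat the step until $B$ is reached. The sum of the resulting inequalities is (5). □

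## C Proof of the Implementation

*Proof (Theorem 3).* All boxes visited are reachable, and every round but the last removes a label. Theorem 2 and Lemma 2 identify the output. It remains to implement a round.

A box $M\subsetneq B$ satisfies at least one of the $2n$ constraints $x_i>\min B_i$ or $z_i<\max B_i$. For each constraint, the minimizers of $h^B$ satisfying it are closed under $\sqcup$, so there is a greatest one if there is any. If one of them is a box, then the greatest is a box too, and it differs from $B$. It therefore suffices to compute these at most $2n$ pairs.

With value oracles, this amounts to minimizing submodular functions on products of $2n$ chains and finding their greatest minimizers. Such a product is a ring family on $O(n\ell)$ elements, so polynomial time suffices [17].

For graph-representable $F_W$ we encode labels by thresholds, as in [18,19]. A node $\xi_{i,a}$ is on the source side when $x_i<a$, and a node $\zeta_{i,b}$ when $z_i>b$. Infinite arcs $\xi_{i,a}\to\xi_{i,a+1}$ and $\zeta_{i,b}\to\zeta_{i,b-1}$ enforce consistency. Nodes whose side is determined by $x_i,z_i\in B_i$ are merged with the terminals. The operation $\sqcup$ becomes the union of source sides.

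Since $G_W$ is nondecreasing,

$$G_W(X\cup Z)=\min\{F_W(S)-c_W(S)\mid X\cup Z\subseteq S\subseteq A_W\}.$$

To represent this for $W=[a,b]$, take the network of $F_W$ and merge the nodes of $V\setminus A_W$ with the sink. For $i\in A_W$, add infinite arcs from $\xi_{i,a}$ and $\zeta_{i,b}$ to its node $i$. The modular terms here and in (15) are represented, up to constants, by terminal arcs. This gives $H_W(\mathbf x,\mathbf z)$.

Next, $z_i<a$ holds exactly when $\zeta_{i,a-1}$ is on the sink side, and $x_i>b$ exactly when $\xi_{i,b+1}$ is. So $H_W(\mathbf z,\mathbf x)$ is represented by a second instance of the same network, attached to these nodes, with all arcs reversed and the terminals exchanged.

After one maximum flow computation, the minimum cuts are those with no residual arc leaving the source side [20]. Each of the $2n$ constraints places one node on the sink side. The largest admissible source side is then the complement of the set of nodes that reach this node or the sink in the residual network, provided that this complement contains the source. One search per constraint thus finds the required pairs. □

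## D Proofs of the Denoising Example

Formula (10) is linear in the functions $F_W$, so we may treat the terms of (11) separately. For modular $F_W$, the function $G_W$ is constant. By (15), the contribution of $W$ to $h^B$ is then $\frac12(F_W(S_W(\mathbf x))+F_W(S_W(\mathbf z)))$. This gives the stated relaxation of unary terms.

*Proof (Lemma 4).* By (8), the edge contributes $\lambda/2$ times its cut function for each $W=W_a$. Both $i$ and $j$ lie in $A_W$. For this contribution we therefore have $c_W(i)=c_W(j)=-\lambda/2$ and $G_W(S)=\lambda\,\mathbf 1[S\cap\{i,j\}\ne\emptyset]$.

Let $N_W$ count how many of $x_i,z_i,x_j,z_j$ lie in $W$. At a box $C=(\mathbf x,\mathbf z)$, (15) gives

$$H_W(\mathbf x,\mathbf z)+H_W(\mathbf z,\mathbf x)=\tfrac\lambda2N_W-\lambda\,\mathbf 1[C_i\cup C_j\subseteq W]-\lambda\,\mathbf 1[W\text{ meets }C_i\text{ and }C_j].$$

Summed over $a$, the numbers $N_{W_a}$ give $4T$. The two indicators give, respectively,

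$$\big(T-\max(z_i,z_j)+\min(x_i,x_j)\big)^+\quad\text{and}\quad\big(T-\max(x_i,x_j)+\min(z_i,z_j)\big)^+.$$

Halving and using $T-(T-t)^+=\min(T,t)$ yields (13). □

*Proof (Theorem 4).* Consider a box with widths $d_i=z_i-x_i$. In (13), the first minimum is at least $\min(T,d_i)$ and the second is at least $-d_i$. So (13) is at least $-\frac\lambda2(d_i-T)^+$. For (12), the triangle inequality gives

$$(|x_i-z_j|-T)^+\le(d_i-T)^++|z_i-z_j|,\qquad (|z_i-x_j|-T)^+\le(d_i-T)^++|x_i-x_j|.$$

So (12) is at least $-\lambda(d_i-T)^+$. Both bounds also hold with $j$ in place of $i$, and they are equalities when the two ranges coincide.

Define

$$q_\kappa(x,z)=\tfrac12\big((x-I)^2+(z-I)^2\big)-\kappa(z-x-T)^+.$$

Averaging the bounds over the two ends of each edge and using 4-regularity, we obtain on boxes

$$h^0\ge\sum_iq_{2\lambda}(x_i,z_i),\qquad h^B\ge\sum_iq_\lambda(x_i,z_i),\tag{17}$$

with equality when all ranges coincide. The second bound holds whenever every $B_i$ has more than $T$ labels.

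With $s=I-x$ and $t=z-I$,

$$q_\kappa=\min\Big(\tfrac12(s^2+t^2),\ \tfrac12\big((s-\kappa)^2+(t-\kappa)^2\big)-\kappa(\kappa-T)\Big).$$

The minimum of $q_\kappa$ is therefore $-\kappa(\kappa-T)^+$. It is attained only at $s=t=0$ if $\kappa<T$, only at $s=t=\kappa$ if $\kappa>T$, and at both points if $\kappa=T$. Taking $\kappa=2\lambda$ in (17) proves (a).

For (b), take $\kappa=\lambda$ and $B=\mathcal L^n$. This gives the stated minimum of $h^{\mathcal L^n}$ and the stated minimizing box. If $\lambda\le T$, that box is the unique optimal labeling and the minimum is $0=\min f$, so we are done.

If $\lambda>T$, the reachable box $K=[I-\lambda,I+\lambda]^n$ has more than $T$ labels per variable. Hence (17) applies to $h^K$ and shows that $K$ is its only minimizing box. By Lemma 2, $K$ is a kernel and

$$\mathrm{IRD}(f)=h^K(K)=-\lambda(\lambda-T)n=\min h^{\mathcal L^n}\le\mathrm{RD}(f)\le\mathrm{IRD}(f).$$

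As $K$ fixes no variable, it is the only kernel by Theorem 1. □

## References

1. Hammer, P.L., Hansen, P., Simeone, B.: Roof duality, complementation and persistency in quadratic 0-1 optimization. Mathematical Programming **28** (1984) 121–155
2. Boros, E., Hammer, P.L., Tavares, G.: Preprocessing of unconstrained quadratic binary optimization. RUTCOR Research Report RRR 10-2006 (2006)
3. Kolmogorov, V.: Generalized roof duality and bisubmodular functions. Discrete Applied Mathematics **160** (2012) 416–426
4. Kahl, F., Strandmark, P.: Generalized roof duality. Discrete Applied Mathematics **160** (2012) 2419–2434
5. Windheuser, T., Ishikawa, H., Cremers, D.: Generalized roof duality for multi-label optimization: Optimal lower bounds and persistency. In: European Conference on Computer Vision (2012)
6. Kohli, P., Shekhovtsov, A., Rother, C., Kolmogorov, V., Torr, P.: On partial optimality in multi-label MRFs. In: International Conference on Machine Learning (2008) 480–487
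7. Kovtun, I.: Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In: DAGM Symposium (2003) 402–409
8. Shekhovtsov, A.: Maximum persistency in energy minimization. arXiv:1404.3653 (2014)
9. Shekhovtsov, A., Swoboda, P., Savchynskyy, B.: Maximum persistency via iterative relaxed inference with graphical models. arXiv:1508.07902 (2015)
10. Goldstein, R.F.: Efficient rotamer elimination applied to protein side-chains and related spin glasses. Biophysical Journal **66** (1994) 1335–1340
11. Chekuri, C., Ene, A.: Submodular cost allocation problem and applications. In: International Colloquium on Automata, Languages and Programming (2011)
12. Osokin, A., Vetrov, D.: Submodular relaxation for inference in Markov random fields. arXiv:1501.03771 (2015)
13. Chepoi, V., Fichet, B.: A note on circular decomposable metrics. Geometriae Dedicata **69** (1998) 237–240
14. Kohli, P., Ladický, L., Torr, P.: Robust higher order potentials for enforcing label consistency. International Journal of Computer Vision **82** (2009) 302–324
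15. Delong, A., Osokin, A., Isack, H.N., Boykov, Y.: Fast approximate energy minimization with label costs. International Journal of Computer Vision **96** (2012) 1–27
16. Cunningham, W.H.: Decomposition of submodular functions. Combinatorica **3** (1983) 53–68
17. Schrijver, A.: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. Journal of Combinatorial Theory, Series B **80** (2000) 346–355
18. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Transactions on Pattern Analysis and Machine Intelligence **25** (2003) 1333–1336
19. Schlesinger, D., Flach, B.: Transforming an arbitrary minsum problem into a binary one. Technical report TUD-FI06-01, TU Dresden (2006)
20. Picard, J.C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Mathematical Programming Study **13** (1980) 8–16
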